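\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\Delta}
\newcommand{\G}{\Gamma}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\rul}{\leftarrow}
\newcommand{\SD}{\mathit{SD}}
\newcommand{\St}{\mathit{St}}
\newcommand{\DLP}{\Delta_{\mathit{LP}}}
\newcommand{\DP}{\Delta^P_2}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\PT}{\mathrm{P}}
\newcommand{\ParP}{{\oplus}\mathrm{P}}
\newcommand{\defin}[1]{\left\{\begin{array}{l}#1\end{array}\right\}}

\begin{document}

\title{The Computational Cost of Omitting the Induction Order\\
and its Implications for Knowledge Representation}
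\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The set defined by an iterated inductive definition does not depend on its
induction order, and safe natural inductions construct it without one.
Denecker, Bogaerts and Vennekens, who proved this, placed the complexity of
safe induction in finite contexts between co-NP and $\DP$, and asked for a
tractable construction that needs no order. We show that a randomized
polynomial-time construction that is correct for all iterated definitions in
finite contexts exists if and only if $\NP=\RP$. For definitions with two
layers, the problem is polynomial-time equivalent to Unambiguous SAT. Unless
$\NP=\RP$, no semantics of logic programs is at once tractable, correct on
stratified programs and invariant under classical equivalence of rule bodies.
We then prove that membership in the safely defined structure is
$\DP$-complete under randomized reductions, and under deterministic ones given
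a standard circuit lower bound hypothesis. Two further results, one of them an
Euler characteristic formula for the defined set, show that relativizing
arguments cannot remove the randomization. Finally, in every context, safe
induction yields exactly the well-founded model once negative conditions are
named by auxiliary predicates.
\end{abstract}

\section{Introduction}

This paper studies what is lost when an inductive definition is stated without
its induction order. The author of a non-monotone definition normally supplies
two things: rules, and an order along which to apply them. Logics of
definitions such as FO(ID) \cite{DT08} retain only the rules.

Denecker, Bogaerts and Vennekens \cite{DBV17} justified this practice. They
formalized monotone definitions, definitions over a well-founded order and
their common generalization, \emph{iterated} definitions, and proved that all
suitable orders give the same set. That set is also reached by \emph{safe}
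natural inductions, which use no order: a fact is derived only if it stays
derivable however the process is continued. Safe inductions assign a
\emph{safely defined structure} to every rule set.

Two computational questions were left open. First, safety is expensive to test.
Is there a tractable construction that needs no order and still finds the
defined set of proper definitions? They conjectured that well-founded
inductions do so for the definitions met in practice. Second, membership in the
safely defined structure of a finite context was shown to be co-NP-hard and in
$\DP$. What is its complexity?

Our answers to both questions start from the following example.

\begin{definition}\label{def:puzzle}
Suppose a puzzle asks for a subset of a finite set of items, and has at most
one solution. The set $R$ of items is defined inductively:
\begin{itemize}
\item $x\in R$ if $x\in R$ or $R$ is not a solution of the puzzle.
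\end{itemize}
\end{definition}

This looks like a paradox, but it is an iterated definition in the sense of
\cite{DBV17}. Suppose the solution is $S$. For an item of $S$, the condition of
the rule is always true. Once these items are in $R$, the condition for any
other item says that $R$ already has an item outside $S$. This condition is
monotone, and it derives nothing. So there are two layers, $S$ and its
complement, and the defined set is $S$. To state the induction order is to give
away the solution.

Developing this observation, we obtain the following results. All but the last
concern finite contexts.

\begin{enumerate}
\item \emph{The order is computationally indispensable, unless $\NP=\RP$.}
Given its order, an iterated definition is evaluated in polynomial time.
Monotone and ordered definitions are evaluated in polynomial time without it.
But iterated definitions can be evaluated without their order in randomized
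polynomial time if and only if $\NP=\RP$ (Theorem~\ref{thm:main}). With two
layers, the problem is equivalent to Unambiguous SAT (Theorem~\ref{thm:two}).

\item \emph{The obstacle applies to every semantics of negation.} Unless
$\NP=\RP$, no semantics of propositional logic programs is tractable, correct
on programs with two strata, and determined by the classical meaning of the
rule bodies (Theorem~\ref{thm:main}).

\item \emph{Safe induction is $\DP$-complete under randomized reductions.} This
holds for one fixed definition, even in contexts where the safe induction ends
in a saturated set. The reductions become deterministic under a standard
derandomization hypothesis (Theorem~\ref{thm:safe} and
Corollary~\ref{cor:safe}).

\item \emph{Relativizing proofs cannot remove the randomization.} For iterated
definitions this follows from an order-free counting formula for the defined
set (Theorem~\ref{thm:euler}). For arbitrary rule sets it follows from a
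decision tree argument (Theorem~\ref{thm:barrier}).

\item \emph{Naming negative conditions turns safe induction into the
well-founded semantics}, in every context (Theorem~\ref{thm:wf}). This gives a
convention, stated in terms of natural inductions, under which the conjecture
of \cite{DBV17} is true.
\end{enumerate}

\section{Scope of the study and related work}

\subsection{Related work}

Natural inductions were related to the ultimate well-founded semantics in
\cite{DV14}. Safe inductions were extended to arbitrary lattice operators in
\cite{BVD17,BVD18}, where the well-founded fixpoint is shown to approximate the
safely defined point. Safe rule application continues to serve as the
explanation of the semantics of FO(ID) \cite{VD26}. We know of no improvement
on the complexity bounds of \cite{DBV17}.

Several semantics that depend only on the classical meaning of rule bodies are
known to be intractable, for instance the ultimate semantics \cite{DMT04}. Such
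results concern one semantics applied to arbitrary rule sets. They leave room
for a cheaper semantics that agrees with it on proper definitions, and this is
the possibility raised in \cite{DBV17}. Our lower bounds use only inputs that
are promised to be proper definitions, and so apply to all semantics that are
correct on them.

Kolaitis and Papadimitriou \cite{KP91} related the existence of unique and
least fixpoints of arbitrary rule sets to unique satisfiability. Kolaitis
\cite{Kol90} related implicit definitions on finite structures to unambiguous
computation. Definition~\ref{def:puzzle} links these subjects to iterated
induction. Our reductions rely on the isolation method of Valiant and Vazirani
\cite{VV86}. Oracle machines that ask only unambiguous questions were studied
in \cite{CHV92}. Theorem~\ref{thm:barrier} is analogous to the oracle result of
Blass and Gurevich on unique satisfiability \cite{BG82}. The unfounded sets of
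Section~\ref{sec:random} are those of the theory of grounded fixpoints
\cite{BVD15}, which adapts a notion of \cite{VRS91}.

\subsection{Limits of the study}

The phrase ``in practice'' in the conjecture of \cite{DBV17} has no formal
meaning, and Definition~\ref{def:puzzle} would not appear in a textbook. It
resembles the rule $P\rul P\lor\neg P$, which led those authors to suspect that
some convention about definitions was missing from their theory. Our results
constrain that convention. Unless $\NP=\RP$, a convention that admits
stratified programs and allows tractable evaluation must distinguish between
classically equivalent rule bodies. The notions of dependency, iterated
definition and safety make no such distinction.

\section{Formal definitions and their layerings}

\subsection{Preliminaries}

A \emph{definition} $\D$ is a finite set of rules
$\forall\bar x\,(P(\bar t)\rul\varphi)$ with first-order bodies $\varphi$. The
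predicates in the heads are \emph{defined}, and a \emph{context} $\OO$
interprets the other symbols. Let $V$ be the set of atoms $P(\bar a)$ with $P$
defined and $\bar a$ in the domain of $\OO$. We identify interpretations of the
defined predicates with subsets of $V$. The \emph{operator} $\G$ of $\D$ in
$\OO$ maps $I\subseteq V$ to the set of heads of rule instances whose body is
true in $I$. A set $I$ is \emph{closed}, or saturated, if $\G(I)\subseteq I$.
The notions that follow depend only on $\G$, and we apply them to operators as
well as to definitions.

A \emph{natural induction from $I$} is an increasing sequence
$(I_\alpha)_{\alpha\le\beta}$ with $I_0=I$, with
$I_{\alpha+1}\subseteq I_\alpha\cup\G(I_\alpha)$, and with unions at limit
ordinals. Its limit $I_\beta$ is \emph{reachable} from $I$. An atom is
\emph{safe} at $I$ if it lies in $\G(J)$ for all $J$ reachable from $I$,
including $I$ itself. A \emph{safe induction} is a natural induction from
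$\emptyset$ that adds only safe atoms at each step. It is \emph{safe-terminal}
if no atom outside its limit is safe there. Every safe induction extends to a
safe-terminal one.

For a transitive relation $\propto$ on $V$, write $b\prec a$ if $b\propto a$
and not $a\propto b$. The definition is \emph{iterated} in $\OO$ if there is
such a relation for which $\prec$ is well-founded and the following holds:
whenever $I$ and $J$ agree on $\{b\mid b\prec a\}$ and
$I\cap\{b\mid b\propto a\}\subseteq J$, then $a\in\G(I)$ implies $a\in\G(J)$.
It is \emph{ordered} if $\propto$ can be chosen to be a strict order, and
\emph{monotone} if $\G$ is monotone.

\begin{theorem}[\cite{DBV17}]\label{thm:source}
All safe-terminal inductions have the same limit, the \emph{safely defined
structure} $\SD(\G)$. For an iterated definition, it is the set constructed by
induction along any suitable order, called the \emph{defined set}. For fixed
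$\D$, deciding membership in $\SD(\G)$ from a finite context is in $\DP$.
\end{theorem}

Until Section~\ref{sec:wf}, contexts are finite and $n=|V|$.

A \emph{program} is a finite set of propositional rules
$a\rul l_1\land\dots\land l_r$, with literals $l_i$ over a given finite set of
atoms. A program can be presented as a context, whose domain consists of its
atoms and rules, for the definition
\[
\DLP=\defin{\forall x\,\bigl(R(x)\rul\exists r\,(\mathit{Head}(r,x)\land
\forall y\,(\mathit{Pos}(r,y)\Rightarrow R(y))\\
\hspace{4.1cm}{}\land\forall y\,(\mathit{Neg}(r,y)\Rightarrow\neg R(y)))\bigr)}.
\]
The resulting operator is that of the program, apart from atoms $R(r)$ for
rules $r$, which are never derivable and affect nothing. Lower bounds for
programs are therefore lower bounds on the data complexity of $\DLP$.

\emph{Unambiguous SAT} is the problem of deciding satisfiability of a CNF
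formula that is promised to have at most one model. Introducing a variable for
each gate turns a circuit into a CNF formula with the same number of models and
at most three literals per clause. So the problem may equally be posed for
circuits, or for such formulas. A Turing reduction to a promise problem must
work with every oracle that is correct on the promised instances.

\begin{theorem}[\cite{VV86}]\label{thm:vv}
There is a randomized polynomial-time map $\varphi\mapsto\varphi'$ on CNF
formulas such that $\varphi'$ is unsatisfiable if $\varphi$ is, and otherwise
has exactly one model with probability at least $1/\mathrm{poly}(|\varphi|)$.
\end{theorem}

\subsection{Layerings}

Let $(L_1,\dots,L_k)$ be an ordered partition of $V$ into possibly empty
\emph{layers}, and put $L_{<i}=L_1\cup\dots\cup L_{i-1}$. Layer $i$ is
\emph{monotone over} $Z\subseteq L_{<i}$ if
\[
I\cap L_{<i}=J\cap L_{<i}=Z\ \text{ and }\ I\cap L_i\subseteq J
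\quad\text{imply}\quad \G(I)\cap L_i\subseteq\G(J).
\]
Then $\G_i^Z(Y)=\G(Z\cup Y)\cap L_i$ is a monotone operator on the subsets of
$L_i$.

\begin{definition}
The partition is a \emph{layering} if each layer $i$ is monotone over every
$Z\subseteq L_{<i}$. It is a \emph{weak layering with value $D\subseteq V$} if
each layer $i$ is monotone over $D\cap L_{<i}$, and $D\cap L_i$ is the least
fixpoint of $\G_i^{D\cap L_{<i}}$. A definition with a weak layering is
\emph{weakly iterated}.
\end{definition}

Every layering is a weak layering, whose value is computed layer by layer in
polynomial time. Given a weak layering, we write $D_i$ for $D\cap L_i$ and
$\G_i$ for $\G_i^{D\cap L_{<i}}$. Thus
\begin{equation}\label{eq:layer}
\G(I)\cap L_i=\G_i(I\cap L_i)\qquad\text{whenever $I$ agrees with $D$ on }L_{<i},
\end{equation}
and $D_i$ is contained in every $Y\subseteq L_i$ with $\G_i(Y)\subseteq Y$.

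\begin{proposition}\label{prop:layer}
(a) A definition is iterated in a finite context if and only if it has a
layering there. (b) The value $D$ of a weak layering satisfies
$\G(D)=D=\SD(\G)$.
\end{proposition}
\begin{proof}
(a) Given $\propto$, partition the atoms by their height in $\prec$. If
$b\prec a$, then $b$ is lower than $a$. If $b\propto a\propto b$, then by
transitivity the two have the same height. Hence this is a layering.
Conversely, let $b\propto a$ hold when the layer of $b$ is not above that of
$a$.

(b) If $I$ agrees with $D$ on $L_{<i}$, then so does $\G(I)$, by
(\ref{eq:layer}) applied to the layers below $i$. For $i=k+1$ this gives
$\G(D)=D$. It also shows that every set reachable from $I$ agrees with $D$ on
$L_{<i}$. By monotonicity of $\G_i$, the atoms of $\G(I)\cap L_i$ are then safe
at $I$. Computing the least fixpoints $D_1,\dots,D_k$ in turn is thus a safe
induction, and its limit $D$ is closed.
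\end{proof}

We call $D$ the defined set in the weakly iterated case too.

\begin{example}
On $\{0,\dots,m\}$ with its successor relation, consider
\[
\defin{\forall x\forall y\,(\mathit{Next}(x,y)\rul\mathit{Succ}(y,x))\\
\forall x\,(\mathit{Even}(x)\rul x=0\lor\exists y\,(\mathit{Next}(x,y)\land\neg\mathit{Even}(y)))}.
\]
This is a finite version of the example given in \cite{DBV17} of a sensible
definition that is not iterated. It is weakly iterated: take the
$\mathit{Next}$ atoms first, then $\mathit{Even}(0)$, $\mathit{Even}(1)$, and
so on.
\end{example}

The two basic forms of induction need no order. For ordered definitions, the
following is Robert's convergence theorem for acyclic networks \cite{Rob86}.

\begin{proposition}\label{prop:easy}
The defined set of a monotone or ordered definition is $\G^n(\emptyset)$.
\end{proposition}
\begin{proof}
The monotone case is standard. In the ordered case, derivability of an atom
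depends only on atoms of smaller height, and $\G(D)=D$. By induction on $j$,
the set $\G^j(\emptyset)$ agrees with $D$ on the lowest $j$ heights.
\end{proof}

\section{Iterated definitions without their order}

\paragraph{Implicit definitions are iterated definitions}
The next lemma is the formal content of Definition~\ref{def:puzzle}. A program
has \emph{two strata} if its atoms split into a lower and an upper part, such
that rules for lower atoms use only lower atoms, positively, and rules for
upper atoms negate only lower atoms. The two parts form a layering, whose value
is the standard model of the stratified program \cite{ABW88}.

\begin{lemma}\label{lem:key}
Let $\mathcal S$ be a family of at most one subset of $V$. Let $\G(I)=I$ for
$I\in\mathcal S$ and $\G(I)=V$ otherwise. Then $\G$ is the operator of a
program with two strata. Its defined set is $S$ if $\mathcal S=\{S\}$, and $V$
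if $\mathcal S=\emptyset$.
\end{lemma}
\begin{proof}
If $\mathcal S=\emptyset$, take all atoms as facts. If $\mathcal S=\{S\}$, take
the rules
\[
s\rul\mathbf t,\qquad a\rul\neg s,\qquad a\rul b
\qquad\qquad(s\in S,\ a,b\in V\setminus S).
\]
From $S$ they derive exactly $S$. Any other set misses some $s$ or contains
some $b$, and from it they derive all atoms. The strata are $S$ and
$V\setminus S$. The least fixpoint in the first is $S$, and over $S$ the least
fixpoint in the second is empty.
\end{proof}

Writing down this stratified program requires knowledge of $S$, but writing
down an equivalent one does not. For a CNF formula $\varphi$ over $V$, let
$P_\varphi$ be the program
\[
a\rul a,\qquad a\rul\neg C\qquad\qquad(a\in V,\ C\text{ a clause of }\varphi),
\]
where $\neg C$ is the conjunction of the complements of the literals of $C$.
Its operator fixes the models of $\varphi$ and maps all other sets to $V$. If
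$\varphi$ has at most one model, then $P_\varphi$ has a layering with two
layers, and \emph{$\varphi$ is satisfiable if and only if the defined set of
$P_\varphi$ satisfies it}.

\paragraph{The exact complexity of two layers}

\begin{theorem}\label{thm:two}
Consider the problem of computing the defined set of $\D$ from a finite context
in which $\D$ is promised to have a layering with two layers. For every $\D$,
it reduces to Unambiguous SAT by a deterministic polynomial-time Turing
reduction. For $\DLP$ there is also such a reduction in the other direction,
using only programs with at most three literals per body.
\end{theorem}
\begin{proof}
The second statement has just been shown. For the first, compute a closed set
$X$ by iterating $I\mapsto I\cup\G(I)$ from $\emptyset$. By (\ref{eq:layer}),
every stage $I$ satisfies $I\cap L_1\subseteq D_1$.

Let $Y\subseteq X$ be closed. By (\ref{eq:layer}), $Y\cap L_1$ is closed under
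$\G_1$, so it equals $D_1$. By (\ref{eq:layer}) again, $Y\cap L_2$ is closed
under $\G_2$, so it contains $D_2$. Thus $D\subseteq Y$. Taking $Y=X$, we see
that $D$ is itself a closed subset of $X$, and hence the least one.

For $c=0,1,\dots$, ask whether $X$ has a closed subset of size $c$, and stop at
the first positive answer, which comes at $c=|D|$. Then ask, for each atom $a$,
whether $X$ has a closed subset of that size containing $a$. Each question
concerns a polynomial-size circuit with at most one satisfying input.
\end{proof}

\paragraph{Tractable constructions}
By a \emph{semantics} we mean any map $\sigma$ that assigns to each program a
set of its atoms, those declared true. It is \emph{extensional} if programs
with the same atoms and the same operator get the same set. Equivalently,
$\sigma$ depends on the disjunction of the bodies for each atom only up to
classical equivalence. It is \emph{correct on two strata} if it returns the
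standard model of every program with two strata. Nothing is required of it on
other programs. Randomized algorithms may err with probability $1/3$.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\NP=\RP$.
\item[(b)] For every $\D$, some randomized polynomial-time algorithm computes
the defined set from any finite context in which $\D$ is iterated.
\item[(c)] Some randomized polynomial-time algorithm does so for $\DLP$ and the
contexts in which it has a layering with two layers.
\item[(d)] Some semantics is extensional, correct on two strata, and computable
in randomized polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (a), $\DP\subseteq\mathrm{BPP}$. By Theorem~\ref{thm:source} the safely
defined structure can then be computed in randomized polynomial time, atom by
atom. It depends only on the operator, and it is the defined set of iterated
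definitions. This gives (b) and (d). Clearly (b) implies (c).

Assume (c) or (d). If $\varphi'$ has exactly one model, the assumed algorithm
finds it from $P_{\varphi'}$ with probability at least $2/3$. Under (c) this is
immediate from Lemma~\ref{lem:key}. Under (d), the semantics gives
$P_{\varphi'}$ the same set as the stratified program of that lemma, namely the
model. Now, given any $\varphi$, draw $\varphi'$ by Theorem~\ref{thm:vv}, run
the algorithm on $P_{\varphi'}$ up to its time bound, and accept if the output
satisfies $\varphi'$. An unsatisfiable formula is never accepted, and a
satisfiable one is accepted with inverse polynomial probability. Repetition
puts SAT in $\RP$.
\end{proof}

Any two of the three requirements in (d) can be met. The well-founded semantics
is tractable and correct on two strata. The inflationary semantics is tractable
and extensional. The safely defined structure is extensional and correct on two
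strata.

\paragraph{Two unconditional consequences}
The first applies to constructions that use rule bodies only by evaluating them
in two-valued structures, as natural inductions do.

\begin{corollary}
Suppose an algorithm accesses $\G$ only by evaluating it, and computes the
defined set of every operator on $n$ atoms that has two layers. In the worst
case it makes at least $2^n-1$ evaluations if it is deterministic, and at least
$(2^n-1)/3$ if it is randomized.
\end{corollary}
\begin{proof}
Run it on the constant operator $I\mapsto V$. For each $S\ne V$, the operator
of Lemma~\ref{lem:key} for $\{S\}$ differs from this one only at $S$, and has a
different defined set. So the algorithm evaluates $\G(S)$, with probability at
least $1/3$ in the randomized case.
\end{proof}

The second shows that the well-founded semantics cannot cover all iterated
definitions even if we are allowed to rewrite them.

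\begin{corollary}
There is a definition that is iterated in every finite context and has a
defined relation $R_1$ with the following property. No definition over the same
parameters, whatever auxiliary predicates it uses, has a predicate whose true
tuples in the well-founded model form $R_1$ in all finite contexts.
\end{corollary}
\begin{proof}
On finite structures, first-order implicit definability is strictly more
expressive than least fixpoint logic \cite{DHK95}. That is, some first-order
sentence $\psi(R_1,\dots,R_m)$ has exactly one solution in each finite
structure, with $R_1$ not definable in least fixpoint logic. By
Lemma~\ref{lem:key}, the rules
$\forall\bar x\,(R_j(\bar x)\rul R_j(\bar x)\lor\neg\psi)$ for $j\le m$ form an
iterated definition of this solution. The true atoms of a well-founded model
are definable in least fixpoint logic \cite{VG93}.
\end{proof}

\paragraph{Recovering the order}
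For any number of layers, one round of questions to an $\NP$ oracle is enough.
The same argument shows that three literals in Theorem~\ref{thm:two} mark the
boundary of tractability.

\begin{proposition}\label{prop:theta}
For fixed $\D$, a layering can be computed from any finite context in which
$\D$ is iterated, in polynomial time with one round of parallel $\NP$ queries.
For iterated programs with at most two literals per body, no oracle is needed.
\end{proposition}
\begin{proof}
Write $b\to a$ if adding $b$ to some set changes whether $a$ is derivable, and
$b\to^-a$ if it can make a derivable $a$ underivable. An ordered partition is a
layering exactly when $b\to a$ implies that $b$ is not above $a$, and $b\to^-a$
implies that $b$ is below $a$. Necessity is immediate. For sufficiency, pass
from $I$ to $J$ in the definition of a layering one atom at a time, changing
atoms of higher layers and adding atoms of the same layer. So if a layering
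exists, the strongly connected components of $\to$ in topological order form
one.

Each edge is an $\NP$ question. For a program, it asks whether the other atoms
can be set so that some body for $a$ is true under one value of $b$, and all
bodies for $a$ are false under the other. With two literals per body, this is a
2-SAT instance for each choice of the true body and the value of $b$.
\end{proof}

\paragraph{Summary: implications for informal definitions}
Monotone induction and induction over an order are each easy to carry out from
the rules alone. Their combination is not, unless $\NP=\RP$. An author who
states the order of an iterated definition adds nothing to its meaning, but may
supply information that the reader could not feasibly have found.

\section{Complexity of the safely defined structure}

A safety test is a co-NP question, and an inflationary computation with such
tests can ordinarily simulate all of $\DP$. The usual simulation waits for one
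step and then reads the absence of an atom as a negative answer. A safe
induction cannot do this directly, because an unsafe atom may still be
derivable, and then a rule that relies on its absence is itself unsafe.
Lemma~\ref{lem:key} offers a way out: the program $P_\varphi$ reaches a closed
set for either answer, as long as $\varphi$ has at most one model. We first
chain such programs, and then arrange that all questions are unambiguous.

\paragraph{Chaining implicit definitions}
A \emph{block system} consists of disjoint finite sets of atoms $V_1,\dots,V_m$
and CNF formulas $\varphi_i$ over $V_1\cup\dots\cup V_i$. Its program has the
rules $a\rul a$ and $a\rul\neg C$, for $a\in V_i$ and $C$ a clause of
$\varphi_i$. Hence
\begin{equation}\label{eq:block}
\G(I)\cap V_i=\begin{cases}I\cap V_i&\text{if }I\models\varphi_i,\\
V_i&\text{otherwise.}\end{cases}
\end{equation}
Put $V_{<i}=V_1\cup\dots\cup V_{i-1}$. A \emph{solution of block $i$ over $Z$}
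is a set $Y\subseteq V_i$ with $(Z\cap V_{<i})\cup Y\models\varphi_i$. A set
$Z$ is a \emph{run} if each $Z\cap V_i$ is a $\subseteq$-minimal solution of
block $i$ over $Z$ when there is a solution, and is $V_i$ when there is none.
Runs exist, since they can be chosen block by block. A run $Z$ is
\emph{unambiguous} if no block has two solutions over $Z$.

\begin{lemma}\label{lem:block}
(a) $\SD(\G)\subseteq Z$ for every run $Z$. (b) If $Z$ is an unambiguous run,
the program is weakly iterated and $\SD(\G)=Z$.
\end{lemma}
\begin{proof}
(a) By (\ref{eq:block}), $\G(Z)=Z$. Moreover, $Z$ is reachable from each
$I\subseteq Z$, by completing the blocks in order. Indeed, suppose the current
set agrees with $Z$ on $V_{<i}$ and its part in $V_i$ is a proper subset of
$Z\cap V_i$. That part is not a solution, so all atoms of $V_i$ are derivable,
and we add the missing atoms of $Z\cap V_i$ in one step. It follows that atoms
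safe at $I$ lie in $\G(Z)=Z$. So safe inductions stay inside $Z$.

(b) On sets that agree with $Z$ on $V_{<i}$, equation (\ref{eq:block})
describes an operator on $V_i$ of the kind in Lemma~\ref{lem:key}. Its layers
are $V_i\cap Z$ and $V_i\setminus Z$, and it defines $V_i\cap Z$. Hence
\[
(V_1\cap Z,\ V_1\setminus Z,\ \dots,\ V_m\cap Z,\ V_m\setminus Z)
\]
is a weak layering with value $Z$. Apply Proposition~\ref{prop:layer}.
\end{proof}

\paragraph{Making all questions unambiguous}
Theorem~\ref{thm:vv} makes one question out of many unambiguous, whereas we
need all of them to be. The next lemma achieves this by combining hashing with
the familiar device of counting down the number of witnesses. A \emph{question}
asks whether a given circuit has a satisfying input, called a \emph{witness}.

\begin{lemma}\label{lem:isolate}
For every $A\in\DP$ there is a polynomial-time oracle algorithm $M$, with input
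$x$ and random string $\rho$, that decides $x\in A$ correctly for every $\rho$.
For each $x$, with probability at least $1-2^{-|x|-2}$, every question that it
asks has at most one witness.
\end{lemma}
\begin{proof}
Take a $\DP$ algorithm for $A$. For a suitable polynomial $q\ge|x|+2$, it asks
at most $q$ questions, each about the nonemptiness of a set
$S\subseteq\{0,1\}^q$ given by a circuit. Put $k=4q$. Let $\rho$ describe
independent functions $h_1,\dots,h_{5q}:\{0,1\}^q\to\{0,1\}$, each with uniform
and $k$-wise independent values. One bit of the value of a random polynomial of
degree less than $k$ over $\mathrm{GF}(2^q)$ will do. Let
\[
S_j=\{w\in S\mid h_1(w)=\dots=h_j(w)=0\}.
\]
Replace the question about $S$ by the following loop. For $j=5q-1,\dots,0$, and
within this for $c=k-1,\dots,1$, ask whether there is a strictly increasing
$c$-tuple of elements of $S_j$. Stop at the first positive answer and report
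that $S$ is nonempty. If there is none, report that $S$ is empty. The last
question is whether $S_0=S$ is nonempty, so the report is always correct. In
particular, the sets $S$ that arise do not depend on $\rho$.

Call $\rho$ \emph{good} for $S$ if $S_{5q}=\emptyset$ and there is no $j<5q$
with $|S_j|\ge k$ and $S_{j+1}=\emptyset$. The first condition fails with
probability at most $2^q2^{-5q}=2^{-k}$. For the second, fix $h_1,\dots,h_j$
and $k$ elements of $S_j$. The probability that $h_{j+1}$ is $1$ on all of them
is $2^{-k}$. So $\rho$ is good for all the sets $S$, except with probability at
most $q(5q+1)2^{-4q}\le2^{-q}$.

Suppose $\rho$ is good. When the loop reaches level $j$, the set $S_{j+1}$ is
empty, so $|S_j|\le k-1$. When it reaches $c$ within that level, the earlier
negative answers give $|S_j|\le c$. Hence there is at most one increasing
$c$-tuple.
\end{proof}

\paragraph{Completeness}

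\begin{theorem}\label{thm:safe}
For every $A\in\DP$ there is a polynomial-time map that sends an input $x$ and
a random string $\rho$ of polynomial length to a program $P_{x,\rho}$, with at
most three literals per body, and an atom $g$, such that:
\begin{enumerate}
\item[(a)] if $x\notin A$, then $g\notin\SD(P_{x,\rho})$ for every $\rho$;
\item[(b)] for every $x$, with probability at least $1-2^{-|x|-2}$, the program
is weakly iterated and $g\in\SD(P_{x,\rho})$ holds exactly if $x\in A$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $M$ from Lemma~\ref{lem:isolate}. By adding a clock, questions without
witnesses, and witness bits that must be zero, we may assume that it asks
exactly $m-1$ questions whatever the answers are, all with witnesses of one
length $p$. Add an $m$-th question that has no witness if $M$ accepts, and the
single witness $0^p$ if $M$ rejects.

From $x$ and $\rho$, construct circuits $C_i(e_1,\dots,e_{i-1},w)$ for
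$i\le m$. The circuit $C_i$ simulates $M$, taking the $j$-th answer to be
negative exactly when $e_j$ is true, and tests whether $w$ is a witness for the
$i$-th question. Let $V_i$ consist of $e_i$ and fresh atoms for the bits of $w$
and the gates of $C_i$. Let $\varphi_i$ say, in clauses of at most three
literals, that $e_i$ is false, that all gates are evaluated correctly, and that
the output is true. Let $P_{x,\rho}$ be the program of this block system, and
let $g=e_m$.

Consider any run $Z$. The solutions of block $i$ over $Z$ correspond one to one
to the $w$ accepted by $C_i$, and $e_i\in Z$ exactly if there are none. By
induction on $i$, the atoms $e_i$ record the true answers to the questions of
$M$. So $g\in Z$ if and only if $x\in A$, and Lemma~\ref{lem:block}(a) gives
(a). If all questions have at most one witness, then $Z$ is unambiguous, and
Lemma~\ref{lem:block}(b) gives (b).
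\end{proof}

Let (H) be the hypothesis that for some $\varepsilon>0$, some language in
$\mathrm{DTIME}(2^{O(n)})$ requires circuits with SAT gates of size
$2^{\varepsilon n}$, for all large $n$. Klivans and van Melkebeek \cite{KvM02}
proved that under (H) there are pseudorandom generators against such circuits.
In particular, given $r\le s$, one can list in time polynomial in $s$ a set of
$r$-bit strings that meets every subset of $\{0,1\}^r$ of density at least
$1/2$ accepted by a circuit with SAT gates of size $s$.

\begin{corollary}\label{cor:safe}
Membership in the safely defined structure of $\DLP$ in finite contexts is
$\DP$-complete under
\begin{enumerate}
\item[(a)] randomized many-one reductions with exponentially small one-sided
error;
\item[(b)] many-one reductions computed by polynomial-size circuits;
\item[(c)] deterministic polynomial-time many-one reductions, if (H) holds.
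\end{enumerate}
It is not in co-NP unless the polynomial hierarchy collapses.
\end{corollary}
\begin{proof}
The upper bound is in Theorem~\ref{thm:source}, and (a) is
Theorem~\ref{thm:safe}. By a union bound, one $\rho$ works for all $x$ of a
given length, which gives (b). Membership in co-NP would then put $\NP$ in
co-NP/poly, and this collapses the hierarchy \cite{Yap83}.

For (c), fix $x$. The set of $\rho$ with $g\in\SD(P_{x,\rho})$ is accepted by a
polynomial-size circuit with SAT gates, by Theorem~\ref{thm:source}. It is
empty if $x\notin A$ and has density above $1/2$ otherwise. Take disjoint
copies of $P_{x,\rho}$ for all $\rho$ in the list provided by (H). Add a new
atom $g^*$ and a rule $g^*\rul g$ for each copy of $g$. Natural inductions of
the whole program restrict to natural inductions of each copy, and those of a
copy can be carried out in the whole program. So safety within a copy is
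unchanged. The atom $g^*$ is safe as soon as it is derivable. Hence it is
safely derived exactly if $x\in A$.
\end{proof}

The programs produced in (b) are all weakly iterated. So the cost of safe
induction is not due to its treatment of paradoxes. It is incurred in full on
definitions that are built up by monotone inductions, layer after layer, to a
fixpoint.

\section{On the role of randomization}\label{sec:random}

One may ask whether a deterministic construction for iterated definitions would
imply $\PT=\NP$, and whether (H) can be dropped from
Corollary~\ref{cor:safe}. We show that neither has a relativizing proof. Here,
relativizing means that the operator is given by a circuit with oracle gates.

\paragraph{An order-free formula for the defined set}
A set $U\subseteq X$ is \emph{unfounded} in $X$ if
$\G(X\setminus U)\cap U=\emptyset$. For an atom $t$, let $\UU(X,t)$ be the
family of sets that are unfounded in $X$ and contain $t$. Its Euler
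characteristic, as a set ordered by inclusion, is
\[
\chi(X,t)=\sum_{r\ge1}(-1)^{r-1}\,
\#\{(U_1,\dots,U_r)\in\UU(X,t)^r\mid U_1\subsetneq\dots\subsetneq U_r\}.
\]

\begin{theorem}\label{thm:euler}
Let $\G$ be a weakly iterated operator on a finite set $V$, with defined set
$D$. For every atom $a$,
\[
\sum_{\substack{X\text{ closed}\\ a\in X}}\ \prod_{t\in V}\bigl(1-\chi(X,t)\bigr)
=\begin{cases}1&\text{if }a\in D,\\0&\text{otherwise.}\end{cases}
\]
\end{theorem}
\begin{proof}
Fix a weak layering. We show that the product is $1$ for $X=D$, and $0$ for
every other closed $X$.

First, \emph{if $X$ agrees with $D$ on $L_{<i}$, then no set unfounded in $X$
meets $L_{<i}$.} Suppose $U$ does, and let $j<i$ be the lowest layer it meets.
By (\ref{eq:layer}), $\G_j(D_j\setminus U)=\G(X\setminus U)\cap L_j$. This set
misses $U$, and it is contained in $\G_j(D_j)=D_j$. So $D_j\setminus U$ is a
proper subset of $D_j$ that is closed under $\G_j$, which is impossible. With
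$i=k+1$, we find that every $\UU(D,t)$ is empty, and the product for $D$ is
$1$.

Now let $X\ne D$ be closed, and let $i$ be the lowest layer on which they
differ. The set $X_i=X\cap L_i$ is closed under $\G_i$, so it properly contains
$D_i$. Put $W=X_i\setminus D_i$, choose $t\in W$, and write $\UU=\UU(X,t)$. For
every $U$ disjoint from $L_{<i}$, and so for every $U\in\UU$, we have
\[
\G(X\setminus U)\cap L_i=\G_i(X_i\setminus U).
\]
Taking $U=W$ shows that $W\in\UU$. For $U\in\UU$, the right side depends only
on $U\cap L_i$, so $U\cap L_i\in\UU$. The right side also misses $U$ and is
contained in $\G_i(X_i)\subseteq X_i$. Thus $X_i\setminus U$ is closed under
$\G_i$ and contains $D_i$, which means that $U\cap L_i=U\cap W$. We have shown:
\[
W\in\UU,\qquad\text{and}\qquad U\cap W\in\UU\ \text{ for all }U\in\UU.
\]

Such a family is conically contractible in the sense of Quillen \cite{Qui78},
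and so has Euler characteristic $1$. Here is a direct proof, in which all sums
range over $\UU$. Let $\mu(U)$ be the signed number of chains with top element
$U$. Removing the top element gives $\mu(U)=1-\sum_{U'\subsetneq U}\mu(U')$,
that is, $\sum_{U'\subseteq U}\mu(U')=1$. We claim that $\mu(U)=0$ whenever
$U\not\subseteq W$. By induction on $|U|$,
\[
\mu(U)=1-\sum_{U'\subseteq U\cap W}\mu(U')=0,
\]
because $U\cap W$ is a member of $\UU$ properly contained in $U$. Therefore
$\chi(X,t)=\sum_{U\subseteq W}\mu(U)=1$, and the product for $X$ vanishes.
\end{proof}

A GapP function is a difference of two \#P functions, and SPP is the class of
languages whose characteristic function is in GapP.

\begin{corollary}\label{cor:spp}
Fix $\D$, and consider membership in the defined set in finite contexts where
$\D$ is promised to be weakly iterated. A language that reduces to this problem
in deterministic polynomial time is in SPP if the reduction is many-one, and in
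$\ParP$ if it is a Turing reduction.
\end{corollary}
\begin{proof}
Chains have at most $n$ members and are checked in polynomial time, so $\chi$
is in GapP. This class is closed under subtraction, exponential sums and
polynomial products \cite{FFK94}. The sum in Theorem~\ref{thm:euler} is
therefore a GapP function of the context and the atom, which proves the first
claim. Its parity is a $\ParP$ oracle that is correct on the promised
instances, and $\PT^{\ParP}=\ParP$ \cite{PZ83}.
\end{proof}

The proof uses $\G$ only by evaluating it, so it relativizes. There is an
oracle relative to which $\PT=\ParP$ and $\NP=\mathrm{EXP}$ \cite{BBF98}.
Relative to it, all weakly iterated definitions can be evaluated without their
order in deterministic polynomial time, although $\PT\ne\NP$.

\paragraph{Arbitrary rule sets}
In general, safe induction can detect that a search space contains no witness,
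and by Lemma~\ref{lem:key} it can find a unique one. The next theorem shows
that it cannot detect, in a black-box manner, that there is at least one.

\begin{theorem}\label{thm:barrier}
For $z\in\{0,1\}^N$, let $\G^z$ be an operator on a set of $n$ atoms. Suppose
that for each $I$, the value $\G^z(I)$ is computed by a decision tree that
reads at most $d\ge1$ bits of $z$. Put $s=(n+1)d$ and $r=n^2s+1$. If
$N>ns(r+1)$, there is a $z\ne0$ with $\SD(\G^z)\subseteq\SD(\G^0)$.
\end{theorem}
\begin{proof}
A \emph{refutation} of $a$ at $I$ is an assignment to at most $s$ positions
such that $a$ is unsafe at $I$ for every $z$ extending it. Unsafety is
witnessed by a strictly increasing natural induction, which involves at most
$n+1$ values of the operator. So if $a$ is unsafe at $I$ for $z$, then $z$
extends a refutation.

Start with $I=\emptyset$ and an empty set $H$ of positions. As long as there
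are an atom $a\notin I$ and a set $H'$ of at most $rs$ positions such that $a$
is safe at $I$ for all $z$ vanishing on $H\cup H'$, add $a$ to $I$ and $H'$ to
$H$. At the end, $|H|\le nrs$. For every $z$ vanishing on $H$, the final $I$ is
the limit of a safe induction of $\G^z$. In particular $I\subseteq\SD(\G^0)$.

Each $a\notin I$ has a list of $r$ refutations at $I$ whose sets of ones are
pairwise disjoint and avoid $H$. To extend a shorter list, let $H'$ be the set
of ones used so far. Since the process has stopped, $a$ is unsafe for some $z$
vanishing on $H\cup H'$, and this $z$ extends a suitable refutation.

For each $a\notin I$, choose a refutation $\tau_a$ from its list, uniformly and
independently. For $a\ne b$, the probability that $\tau_a$ has a one in the
domain of $\tau_b$ is at most $s/r$. As $n^2s/r<1$, there is a choice for which
this never happens. Let $z$ have the ones of the chosen refutations, and one
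more at a position outside $H$ and outside their domains. The bound on $N$
leaves such a position. Then $z\ne0$, it vanishes on $H$, and it extends every
$\tau_a$. No atom outside $I$ is safe at $I$ for $z$, so $\SD(\G^z)=I$.
\end{proof}

Let $z$ be the part of an oracle on strings of length $m$, so that $N=2^m$,
while $n$ and $d$ are polynomial in $m$. For large $m$, no atom is safely
derived exactly when $z\ne0$. If the reduction itself reads polynomially many
bits of $z$, set those to zero first. Hence even $\NP$-hardness of safe
induction under deterministic many-one reductions has no relativizing proof.

\section{Naming negative conditions: the well-founded semantics}\label{sec:wf}

By Theorem~\ref{thm:main}, a tractable theory of definitions has to look at the
form of rule bodies, unless $\NP=\RP$. There is a simple way to do so within
the theory of safe inductions. Giving a name to an intermediate concept is
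regarded in \cite{DBV17} as a harmless operation. We apply it to the negative
conditions. In this section contexts may be infinite.

\begin{definition}
Let the bodies of $\D$ be in negation normal form. The \emph{explicit form}
$\D^\sharp$ has, for each defined predicate $P$, a new predicate $\bar P$ with
the rule $\forall\bar x\,(\bar P(\bar x)\rul\neg P(\bar x))$. In the original
rules, each literal $\neg P(\bar t)$ is replaced by $\bar P(\bar t)$.
\end{definition}

Treating negative literals as separate atoms is the idea behind Van Gelder's
alternating fixpoint \cite{VG93,DT08}, which we recall. Let $\G(I,J)$ be the
set of atoms derivable by $\D$ when positive defined literals are evaluated in
$I$ and negative ones in $J$. It is monotone in $I$ and antitone in $J$. Let
$\St(J)$ be the least fixpoint of $\G(\cdot,J)$, so that $\St$ is antitone. Let
$T$ be the least fixpoint of $\St\circ\St$, and $U=\St(T)$. Then
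$T=\St(U)\subseteq U$. The \emph{well-founded model} makes $T$ true and
$V\setminus U$ false. It is two-valued if $T=U$.

We write a set of atoms of $\D^\sharp$ as a pair $(I,F)$, where $I$ holds the
original atoms and $F$ the atoms $a$ for which $\bar a$ is present. The
operator of $\D^\sharp$ is
\[
(I,F)\mapsto(\G(I,V\setminus F),\ V\setminus I).
\]

\begin{theorem}\label{thm:wf}
In every context, the safely defined structure of $\D^\sharp$ is
$(T,V\setminus U)$. It is closed if and only if the well-founded model of $\D$
is two-valued.
\end{theorem}
\begin{proof}
We first show that safe steps preserve the conditions $I\subseteq T$ and
$F\subseteq V\setminus U$. Under these conditions the derivable original atoms
lie in $\G(T,U)=T$. Let $a\in U$. From $(I,F)$, derive $\bar b$ for all
$b\notin I$, reaching $(I,V\setminus I)$. Then apply only rules for original
atoms, until a set $I'$ with $\G(I',I)\subseteq I'$ is reached. Now
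$I'\supseteq\St(I)\supseteq\St(T)=U$, so $\bar a$ is no longer derivable. Hence
$\bar a$ is not safe at $(I,F)$.

Let $(I,F)$ now be the safely defined structure. By the above, $I\subseteq T$
and $F\subseteq V\setminus U$. Original atoms have positive bodies in
$\D^\sharp$, and so are safe as soon as they are derivable. Therefore
$\G(I,V\setminus F)\subseteq I$, and $\St(V\setminus F)\subseteq I$.

Every $(I',F')$ reachable from $(I,F)$ satisfies $I'\subseteq\St(I)$ and
$F'\subseteq V\setminus I$. This holds initially, since
$I\subseteq U\subseteq\St(I)$. It is preserved, since
$\G(I',V\setminus F')\subseteq\G(\St(I),I)=\St(I)$ and
$V\setminus I'\subseteq V\setminus I$. So for $a\notin\St(I)$ the atom $\bar a$
is safe, and $a\in F$. Thus $V\setminus F\subseteq\St(I)$, and
\[
\St(\St(I))\subseteq\St(V\setminus F)\subseteq I.
\]
It follows that $T\subseteq I$. Hence $I=T$ and $V\setminus F=U$. The operator
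maps $(T,V\setminus U)$ to $(T,V\setminus T)$, so this pair is closed exactly
if $T=U$.
\end{proof}

\paragraph{Summary: implications for informal definitions}
Consider the convention that \emph{a definition must still be brought to
saturation by safe induction after its negative conditions have been named}. By
Theorem~\ref{thm:wf}, it admits exactly the definitions with a two-valued
well-founded model. That model is then the safely defined structure of the
original definition, since $T\subseteq\SD(\G)\subseteq U$ \cite{BVD17}. In
finite contexts it is computed in polynomial time. Under this convention,
therefore, the conjecture of \cite{DBV17} holds. The convention accepts the
definition with $\mathit{Next}$, and rejects $P\rul P\lor\neg P$.

\section{Conclusion}

For the theory of definitions, the results separate two roles of the induction
order. It has no influence on which set is defined. Yet in finite contexts, and
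unless $\NP=\RP$, it makes the difference between a feasible construction and
an infeasible one, already for two layers.

For knowledge representation, they determine the data complexity of safe
induction up to randomized reductions. The $\DP$ algorithm of \cite{DBV17}
matches the lower bound, even on weakly iterated definitions.

For logic programming, they explain a feature of the well-founded semantics
that can look like a defect. It distinguishes between classically equivalent
rule bodies. Unless $\NP=\RP$, every tractable semantics that is correct on
stratified programs must do the same. Moreover, its way of doing so is exactly
what safe induction produces when negative conditions are given names.

Two questions remain open. We do not know whether iterated definitions with
three or more layers reduce deterministically to Unambiguous SAT. Nor do we
know whether hypothesis (H) can be removed from Corollary~\ref{cor:safe}(c). By
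Theorem~\ref{thm:barrier}, this would take a non-relativizing argument.

\end{document}
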